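\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\bar x}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\LimInn}{LimInn}

\title{A Short Convergence Proof for a Proximal-Type Method\\
with Improvement Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the convergence theorem of Sempere,
de Oliveira, and Royset for their proximal-type method in nonsmooth and
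nonconvex constrained minimization. The original analysis follows the trial
points to the limit and applies a stability theorem for approximate
minimizers. Ours follows a single number, the decrease predicted by the
subproblem. One inequality shows that this number vanishes, and model
criticality of cluster points then follows from the definition of
epigraphical nesting. The proof invokes no auxiliary result and does not
need bounded iterates.
\end{abstract}

\section{Introduction}\label{sec:intro}

A nonsmooth constraint can be handled without penalization by merging it
with the objective into an \emph{improvement function}. This device underlies
the phase I--phase II methods of \cite{PH,PTM} and the bundle methods of
\cite{ANR,SS,SODA,Javal}. Sempere, de Oliveira, and Royset \cite{SOR} combine
it with a model that is a pointwise minimum of convex functions. Their main
result \cite[Thm.~4.1]{SOR} says that, under an epigraphical nesting
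condition, the cluster points of the resulting inexact proximal method are
\emph{model critical}. Their convergence results for stochastic,
difference-of-convex, and classification problems all rest on it.

This work reproves that theorem at full strength. The only earlier proof known
to us is the one in \cite{SOR}; the later paper \cite{OR} studies a different
algorithm, for composite objectives. The proof in \cite{SOR} is organized
around a stability theorem for approximate minimizers
\cite[Prop.~6.14]{RoW}, which goes back to \cite{HS}. To apply it, one
verifies four facts: the subproblem errors vanish, the trial points converge
along a subsequence, the subproblem values at those points converge to the
right limit, and the regularized models are nested. We need neither that
theorem nor any of these verifications.

Instead, we compare the actual decrease of the improvement function with the
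decrease predicted by the subproblem. A single inequality relates the two.
At a null step, it bounds the prox-parameter. At a serious step, it shows that
the algorithm achieves a fixed fraction of the predicted decrease, although
the descent test never mentions that quantity. The predicted decrease
therefore vanishes, and the trial points leave the argument before any limit
is taken.

The ideas behind this route are classical. Predicted decrease serves as a
measure of criticality in \cite{Burke,PH,PTM}, and in \cite{DIL,OFB} for
abstract models with a two-sided error bound. Comparing it with actual
decrease is the usual ratio test of trust-region and bundle methods. Closest
to our argument is the proof of \cite[Thm.~1]{RHL} for
majorization--minimization, which also passes to the limit in function values
only. That proof assumes a fixed objective and a jointly continuous majorant
that is minimized exactly, none of which is available here. Our contribution
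is to show that such an argument nevertheless covers the method of \cite{SOR}.

Section~\ref{sec:pre} states the problem, and Section~\ref{sec:model} recalls
the model and the notion of criticality. Section~\ref{sec:algo} contains the
algorithm, the proof, and a comparison with the original analysis.
Section~\ref{sec:conc} concludes.

\paragraph{Notation:}
We write $[t]_+=\max\{t,0\}$ and use the Euclidean norm. For $g:\R^n\to\R$
and $X\subseteq\R^n$, the set
$\epi_X g=\{(z,\alpha)\in X\times\R: g(z)\le\alpha\}$
is the epigraph of the sum of $g$ and the indicator function of $X$. The
\emph{inner limit} $\LimInn(D_i)$ of sets $D_i$ consists of the limits of all
convergent sequences $\{w^i\}_i$ with $w^i\in D_i$.

\section{Problem Setting and Prerequisites}\label{sec:pre}

Let $X\subseteq\R^n$ be nonempty, closed, and convex, and consider
\begin{equation}\label{pb}
\min_{x\in X}\; f(x)\quad\text{s.t.}\quad c(x)\le 0,
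\end{equation}
where $f,c:\R^n\to\R$ are continuous. (In \cite{SOR} they are locally
Lipschitz.)

\paragraph{Improvement function.}
For a fixed $\rho\ge0$, set
\begin{equation}\label{eq:H}
H(y;x)=\max\{f(y)-f(x)-\rho[c(x)]_+,\; c(y)\}.
\end{equation}
In particular, $H(x;x)=[c(x)]_+$.

\paragraph{Epigraphical nesting.}
For functions $g,g^i:\R^n\to\R$, this is the inclusion
$\epi_X g\subseteq\LimInn(\epi_X g^i)$, introduced in \cite{HS}. By
definition, it means that every $(z,\alpha)\in\epi_X g$ is the limit of points
$(z^i,\alpha^i)$ with $z^i\in X$ and $g^i(z^i)\le\alpha^i$.

\section{Model and Criticality}\label{sec:model}

The following assumption and definition are those of \cite[\S3]{SOR}.

\begin{assumption}[Model]\label{as:model}
For each $x\in X$ we have $\M(\cdot;x)=\min_{a\in A(x)}\M_a(\cdot;x)$, where
$A(x)$ is finite and nonempty and each $\M_a(\cdot;x):\R^n\to\R$ is convex.
Moreover, there is $\bar\mu\in[0,\infty)$ such that, for all $x,y\in X$,
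\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\M(x;x)=H(x;x)$;
\item $H(y;x)\le\M(y;x)+\frac{\bar\mu}{2}\norm{y-x}^2$.
\end{enumerate}
\end{assumption}

The active indices at $x\in X$ and the model that they generate are
\[
A_H(x)=\{a\in A(x):\M_a(x;x)=H(x;x)\},\qquad
\bar\M(\cdot;x)=\min_{a\in A_H(x)}\M_a(\cdot;x).
\]

\begin{definition}[Model criticality]
A point $\x\in X$ is \emph{M-critical} if it minimizes $\M_a(\cdot;\x)$ over
$X$ for every $a\in A_H(\x)$. It is \emph{FM-critical} if, in addition,
$c(\x)\le0$.
\end{definition}

The definition is motivated by the fact, not used below, that local solutions
of \eqref{pb} are FM-critical \cite[Thm.~3.1]{SOR}.

\section{Algorithm and Convergence Proof}\label{sec:algo}

Algorithm~\ref{algo} is the method of \cite{SOR} with stopping tolerance zero,
as in their theorem. There, $y^k$ is described as an $\epsilon^k$-solution of
the subproblem with $0\le\epsilon^k\le\frac\lambda2\norm{y^k-x^k}^2$, which is
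equivalent to \eqref{eq:sub}.

\begin{algorithm}[htb]
\caption{Proximal-Type Method of Sempere, de Oliveira, and Royset}\label{algo}
\begin{algorithmic}[1]
\State Choose $x^0\in X$, $0\le\lambda<\kappa<1$, and $\mu^0\ge\kappa$
\For{$k=0,1,2,\dots$}
\State Find $y^k\in X$ such that, with $r^k:=\frac12\norm{y^k-x^k}^2$,
\begin{equation}\label{eq:sub}
\M(y^k;x^k)+\mu^k r^k\le
\inf_{y\in X}\Big\{\M(y;x^k)+\frac{\mu^k}{2}\norm{y-x^k}^2\Big\}+\lambda r^k
\end{equation}
\State Stop and return $x^k$ if $y^k=x^k$
\If{$d^k:=H(x^k;x^k)-H(y^k;x^k)\ge(\kappa-\lambda)r^k$}
\State Serious step: $x^{k+1}=y^k$ and $\mu^{k+1}=\mu^k$
\Else
\State Null step: $x^{k+1}=x^k$ and $\mu^{k+1}>\mu^k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If the algorithm stops, we extend the run by repeating its last iteration
forever. The repeated iterations are serious steps because $d^k=r^k=0$. Thus
every run is infinite.

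\begin{theorem}[cf.\ {\cite[Thm.~4.1]{SOR}}]\label{thm}
Under Assumption~\ref{as:model}, let $\x$ be a cluster point of a sequence
$\{x^k\}_k$ generated by Algorithm~\ref{algo}. Suppose that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item there is $\delta>0$ with $\mu^{k+1}\ge\mu^k+\delta$ at every null step;
\item some subsequence $x^{k_i}\to\x$ satisfies
$\epi_X\bar\M(\cdot;\x)\subseteq\LimInn\big(\epi_X\M(\cdot;x^{k_i})\big)$.
\end{enumerate}
Then $\x$ is M-critical. It is FM-critical if $c(\x)\le0$, and this holds
whenever some iterate, for instance $x^0$, is feasible.
\end{theorem}

If the algorithm stops at $\x$, then (ii) is automatic, since
$\M(\cdot;\x)\le\bar\M(\cdot;\x)$. Finite termination is therefore covered.
The statement in \cite{SOR} also assumes that the subproblems are solvable and
that $\{x^k\}_k$ is bounded. We use neither assumption, although the second
ensures that a cluster point exists.

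\begin{proof}
Define the \emph{predicted decrease}
\begin{equation}\label{eq:p}
p^k:=H(x^k;x^k)-
\inf_{y\in X}\Big\{\M(y;x^k)+\frac{\mu^k}{2}\norm{y-x^k}^2\Big\}.
\end{equation}
Taking $y=x^k$ and using Assumption~\ref{as:model}(a) shows that $p^k\ge0$.
Assumption~\ref{as:model}(b) gives $\M(y^k;x^k)\ge H(y^k;x^k)-\bar\mu r^k$.
Substituting this in \eqref{eq:sub}, we obtain
\begin{equation}\label{eq:key}
0\le p^k\le d^k+(\bar\mu+\lambda-\mu^k)\,r^k .
\end{equation}

\textbf{Claim 1: The predicted decrease vanishes.}
At a null step $d^k<(\kappa-\lambda)r^k$, so \eqref{eq:key} forces
$\mu^k<\bar\mu+\kappa$. By (i), eventually all steps are serious and $\mu^k$
equals a constant $\mu$. At a serious step $r^k\le d^k/(\kappa-\lambda)$, so
\eqref{eq:key} and $\mu^k>\lambda$ give
\begin{equation}\label{eq:ratio}
0\le p^k\le C d^k,\qquad C:=1+\frac{\bar\mu}{\kappa-\lambda}.
\end{equation}
By \eqref{eq:H}, a serious step also satisfies
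\begin{equation}\label{eq:phase}
0\le d^k\le
\begin{cases}
\min\{f(x^k)-f(x^{k+1}),\,-c(x^{k+1})\} & \text{if } c(x^k)\le0,\\
c(x^k)-c(x^{k+1}) & \text{if } c(x^k)>0.
\end{cases}
\end{equation}
Hence, if some iterate is feasible, so are all later ones and so is $\x$. Put
$\varphi=f$ in that case and $\varphi=c$ otherwise. For all large $k$,
\[
0\le p^k\le C\big(\varphi(x^k)-\varphi(x^{k+1})\big).
\]
The sequence $\{\varphi(x^k)\}_k$ is thus eventually nonincreasing. It
converges because $\varphi(x^{k_i})\to\varphi(\x)$, and so $p^k\to0$.

\textbf{Claim 2: The point $\x$ is M-critical.}
Let $m=\M_a(\cdot;\x)$ with $a\in A_H(\x)$, and let $z\in X$. Since
$\bar\M(z;\x)\le m(z)$, hypothesis (ii) provides
$(z^i,\alpha^i)\to(z,m(z))$ with $z^i\in X$ and
$\M(z^i;x^{k_i})\le\alpha^i$. Taking $y=z^i$ in \eqref{eq:p} gives, for large
$i$,
\[
[c(x^{k_i})]_+-p^{k_i}\le\alpha^i+\frac\mu2\norm{z^i-x^{k_i}}^2 .
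\]
By Claim~1, the left-hand side tends to $[c(\x)]_+=m(\x)$. Therefore
$m(\x)\le m(z)+\frac\mu2\norm{z-\x}^2$ for every $z\in X$. Apply this to
$\x+t(z-\x)\in X$ with $t\in(0,1]$. Convexity of $m$ yields
\[
0\le t\big(m(z)-m(\x)\big)+\frac{\mu t^2}{2}\norm{z-\x}^2 .
\]
Dividing by $t$ and letting $t\downarrow0$ gives $m(\x)\le m(z)$.
\end{proof}

\subsection{Comparison with the Original Proof}

Three ingredients are shared with \cite{SOR}: the threshold $\bar\mu+\kappa$
for null steps, the alternative between $f$ and $c$ in \eqref{eq:phase}
(see also \cite[Lem.~5.1]{ANR} and \cite[Lem.~1]{Javal}), and the removal of
the quadratic term by convexity. All three are proved above. Testing the
subproblems at the points $z^i$ is the standard use of nesting \cite{HS}.

Working with $p^k$ removes the following parts of the original proof:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the summation of squared step lengths, used to obtain $\epsilon^k\to0$
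and $y^{k_i}\to\x$;
\item the transfer of nesting to the regularized models, and the sequential
characterization \cite[Lem.~2.2]{SOR}, \cite[Prop.~7.2]{RW} on which it rests;
\item the two-sided estimate proving convergence of the subproblem values at
$y^{k_i}$;
\item the stability theorem \cite[Prop.~6.14]{RoW}.
\end{enumerate}
They are replaced by the one-line bound \eqref{eq:ratio}, the convergence of a
monotone sequence, and the first display of Claim~2. In addition, finite
termination no longer has a separate argument.

\begin{remark}
Majorization--minimization arguments such as that of \cite{RHL} rely on
$p^k\le d^k$. Here this can fail at every iteration, because $\mu^k$ may stay
below $\bar\mu$. Take $X=\R$, $f(x)=x^2/2$, $c\equiv-1$, and
$\M(y;x)=\max\{x(y-x),-1\}$, for which $\bar\mu=1$. With $\lambda=0$,
$\kappa=1/2$, $\mu^0=3/4$, and $x^0=1/2$, induction gives
\[
y^k=-x^k/3,\qquad d^k=\kappa r^k=\tfrac49(x^k)^2,\qquad p^k=\tfrac23(x^k)^2 .
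\]
Every step is serious, yet $p^k>d^k$. In \eqref{eq:ratio}, the descent test
makes up for the missing majorization.
\end{remark}

\subsection{Further Consequences}

The estimates in Claim~1 also count iterations, without any nesting
hypothesis.

\begin{corollary}
Suppose that Assumption~\ref{as:model} and hypothesis (i) hold and that
$\{x^k\}_k$ is bounded. Let $\Delta$ be the supremum minus the infimum of $f$
over the feasible iterates, with $\Delta=0$ if there are none. For every
$\eta>0$, the number of iterations with $p^k>\eta$ is at most
\[
\lceil\bar\mu/\delta\rceil+1+C\big([c(x^0)]_++\Delta\big)/\eta .
\]
\end{corollary}

\begin{proof}
Null steps occur only while $\kappa\le\mu^k<\bar\mu+\kappa$, so there are at
most $\lceil\bar\mu/\delta\rceil$ of them. At most one serious step leads from
an infeasible point to a feasible one. By \eqref{eq:phase}, the $d^k$ of the
other serious steps sum to at most $[c(x^0)]_++\Delta$. Now apply
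\eqref{eq:ratio}.
\end{proof}

\begin{remark}
Claim~2 applies to any convex $m:\R^n\to\R$ with $m(\x)=H(\x;\x)$ and
$\epi_X m\subseteq\LimInn(\epi_X\M(\cdot;x^{k_i}))$, and the subsequence may
depend on $m$. In particular, $m$ need not be one of the pieces that the
oracle returns at $\x$. This is convenient for the limiting models of
\cite[\S5 and \S7]{SOR}, which are built from cluster points of subgradients.
\end{remark}

\section{Conclusions}\label{sec:conc}

The convergence theorem of \cite{SOR} follows from inequality \eqref{eq:key}
and the definitions. That inequality limits the null steps and turns the
descent test into a comparison of actual and predicted decrease. The resulting
proof is shorter than the original, uses no theorem of variational analysis,
and applies to cluster points of unbounded sequences as well.

\end{document}
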